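# Selecting Models by Simplicity: Fixed Rankings Can Fail, Random Rankings Cost a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

One way to learn is to order the models by simplicity in advance and return the simplest one that fits the data. We show that, if the order is drawn at random, this method solves every learnable distribution-free classification problem with countable instance and label sets. The order depends on the problem but not on the data or the sample size, and it may rank models outside the target class. If $d$ noise-free examples suffice for a small constant error, then the expected error from $n\ge 2d$ examples, averaged over the order, is $O((d/n)\log(n/d))$. For some classes of partial concepts, and some classes with infinitely many labels, both the randomness and the logarithm are necessary, even for rules that may penalize complexity arbitrarily. For noisy data, the same order gives a model selection procedure.

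## 1 Introduction

Imagine that a list of models has been sorted from simple to complex before any data arrive, and that we answer each data set with the first model on the list that fits it. This is Occam's razor in its plainest form. It needs no numerical measure of complexity, only a way to say which of two models is the simpler.

Buescher and Kumar [1] showed that such a relative measure is enough even when the data are noisy. They assume that the ordering is given, and that empirical averages converge uniformly on each of its levels. Lugosi and Nobel [2] later obtained sharper bounds by estimating the complexity of each level from the data. In this paper we ask how general the underlying principle is. If a problem can be learned at all, can it be learned by preferring simple models, for some meaning of "simple"?

For a class of 0/1-valued functions the answer is yes, because any consistent member of a learnable class will do [3]. Elsewhere the evidence has been discouraging. Empirical error minimization can fail for partial concepts, which model assumptions such as a margin, and Alon, Hanneke, Holzman and Moran [4] ask what general principle could take its place. With infinitely many labels, every learner that stays within the target class can fail [5].

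We answer the question for distribution-free classification with countable instance and label sets.

- **A fixed ranking does not suffice.** There is a partial concept class of VC dimension one on which every fixed rule for trading fit against complexity has worst-case expected error at least $1/5$, at every sample size. The rule may use any set of hypotheses and any penalty (Theorem 3.1).
- **A random order always suffices.** Every learnable class has a random simplicity order, independent of the data, under which the simplest consistent hypothesis has expected error $O((d/n)\log(n/d))$ on $n\ge 2d$ noise-free examples. Here $d$ is the sample size needed for a small constant error (Theorem 4.1).
- **This rate is exact in the worst case.** For each $d$, some partial concept class can be learned with error $d/(n+1)$, while every random rule of the above kind has error $\Omega((d/n)\log(n/d))$ for $n\ge16d$ (Theorem 3.2).

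Thus, in the worst case over noise-free problems, numerical penalties improve on a purely relative measure by at most a constant factor. What matters is that the measure be random.

Section 2 sets out the learning problem. Section 3 defines the rules we consider and states the two lower bounds. Section 4 constructs the random order and applies it to noise-free and noisy data. The longer proofs are in the Appendix.

## 2 Learning

Let $X$ and $Y$ be countable sets with $\{0,1\}\subseteq Y$. A *hypothesis* is any function $h:X\to Y$. Labeled points $z_i=(x_i,y_i)$ are drawn independently from an unknown distribution $P$ on $X\times Y$, and

$$\mathrm{err}(P,h):=P[h(x)\ne y].$$

A *concept* is a partial function from $X$ to $Y$. It is charged an error wherever it is undefined. For a class $\mathcal C$ of concepts, let $\mathrm{opt}(P,\mathcal C):=\inf_{c\in\mathcal C}\mathrm{err}(P,c)$. Classes of ordinary functions are a special case.

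A *table* is a finite set of labeled points in which no $x$ occurs twice. It is *feasible* for $\mathcal C$ if some concept agrees with it. We call $P$ *realizable* for $\mathcal C$ if every finite subset of its support is a feasible table.

**Definition 2.1.** *$\mathcal C$ is learnable if some mapping from labeled samples to hypotheses has expected error tending to zero, uniformly over realizable $P$. We then write $d(\mathcal C)$ for the least positive sample size at which some mapping has expected error at most $1/400$ for every realizable $P$.*

For 0/1-valued concepts, the one-inclusion predictor has expected error at most $\mathrm{VCdim}(\mathcal C)/(n+1)$ [6], [4], so $d(\mathcal C)$ is at most of the order of the VC dimension. For classes of functions with arbitrary labels, the DS dimension plays the same role [7], [8]. Our proofs do not use these facts.

For a mapping $W$ from tables to hypotheses, define the number of *leave-one-out errors*

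$$\mathrm{loo}(W,T):=\big|\{z\in T: W(T\setminus\{z\})\text{ errs at }z\}\big|.$$

The following observation is standard [6].

**Lemma 2.1.** *Let $A$ be the graph of a partial function, and suppose that $W(T)$ agrees with $T$ for each table $T\subseteq A$. Put $T_n=A\cap\{z_1,\dots,z_n\}$. Then*

$$\Pr[z_{n+1}\in A\text{ and }W(T_n)\text{ errs at }z_{n+1}]\le \frac{E\,\mathrm{loo}(W,T_{n+1})}{n+1}.$$

*Proof:* The probability is unchanged if any other $z_i$ is held out in place of $z_{n+1}$. The event can occur for $z_i$ only if $z_i$ appears once and is a leave-one-out error on $T_{n+1}$. Average over $i$. $\square$

Throughout, $\log$ has base 2 and $\log^+=\max(\log,0)$.

## 3 The Problem of Ranking Hypotheses

The usual methods of controlling complexity fix a set $\mathcal H$ of hypotheses and weigh each one against its number of errors on the sample. We treat these methods together.

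**Definition 3.1.** *A ranked rule for samples of length $n$ consists of a set $\mathcal H$ of hypotheses and a total order $\prec$ on $\mathcal H\times\{0,\dots,n\}$ with $(h,e)\prec(h,e+1)$. If $h$ makes $e(h)$ errors on the sample, the rule returns the $h$ for which $(h,e(h))$ is least. We require a least pair to exist whenever the sample points form a feasible table. A random ranked rule is one drawn independently of the sample.*

Empirical error minimization over a class $\mathcal H^{k(n)}$ is a ranked rule, once ties are broken by a fixed order on hypotheses. So is minimization of the empirical error plus a penalty $\mathrm{pen}(n,h)$, and so is choosing the simplest consistent hypothesis. The set $\mathcal H$ need not be related to $\mathcal C$.

The earlier negative results cited above do not exclude such rules. In [4] it is shown, for a certain partial class, that every $\mathcal H$ has *some* empirical error minimizer that fails. This leaves open whether a well-chosen order or penalty succeeds. The multiclass example of [5], like the logarithmic lower bound of [9], concerns learners confined to the target class.

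Earlier positive results change what is ranked, or when. Asilis, Devic, Dughmi, Sharan and Teng [10] learn all learnable multiclass problems with regularizers that depend on both the test point and the unlabeled sample. Lu [11] orders finite pieces of evidence to characterize prediction with finitely many mistakes. Our rankings are of hypotheses, and are made before any data are seen.

We need only one property of ranked rules.

**Lemma 3.1.** *Let a ranked rule return $h_1,\dots,h_q$ on samples $s_1,\dots,s_q$, and put $s_{q+1}=s_1$. If each $h_i$ makes no more errors on $s_{i+1}$ than on $s_i$, then $h_1=\dots=h_q$.*

*Proof:* By the assumption, the least pair for $s_{i+1}$ is no greater than the least pair for $s_i$. Going around the cycle, all these pairs are equal. $\square$

We now describe a class that is easy to learn but hard to rank. A *marked set* is a set in which each pair $\{x,x'\}$ of distinct points carries a mark $(u,b)$, with $u\in\{x,x'\}$ and $b\in\{0,1\}$. We say that the other point of the pair *certifies* the label $b$ for $u$.

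Let $X$ be a countable marked set containing a copy of every finite marked set. For example, take their disjoint union and mark the remaining pairs arbitrarily. Let $\mathcal T_1$ consist of the 0/1-labeled tables that obey all the marks among their own points. Let $\mathcal T_d$ be the class on $d$ disjoint copies of $X$ whose concepts are unions of one such table from each copy.

Two points of one copy cannot be shattered, so $\mathrm{VCdim}(\mathcal T_d)=d$. To learn this class, predict a point's observed label if it has one, otherwise a label certified for it by a sample point, and otherwise 0. In a feasible table, at most one point of each copy is certified by no other point. By Lemma 2.1, the expected error is at most $d/(n+1)$. In particular, $d(\mathcal T_d)\le400d$.

**Theorem 3.1.** *For every $n\ge1$ and every fixed ranked rule for samples of length $n$, there is a distribution realizable for $\mathcal T_1$ on which the expected error is at least $1/5$.*

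**Theorem 3.2.** *For every $d\ge1$, every $n\ge16d$ and every random ranked rule for samples of length $n$, there is a distribution realizable for $\mathcal T_d$ on which the expected error, averaged over the rule, is at least*

$$\frac{d}{16n}\log\frac nd .$$

*Proofs:* See the Appendix.

Both theorems carry over to classes of total functions with infinitely many labels, by a device from [12]. Give each concept a private label, and let it take that label wherever it was undefined. The distributions in the theorems remain realizable. One private label in the sample identifies the concept, so there are still at most $d$ leave-one-out errors, and the rate $d/(n+1)$ is retained.

## 4 Learning with a Random Simplicity Order

We now show that the bound of Theorem 3.2 is attained, up to a constant, by a ranked rule of the simplest kind.

**Definition 4.1.** *A simplicity order is a totally ordered set of hypotheses in which every table has a least consistent hypothesis. We call this hypothesis the simplest one consistent with the table.*

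The initial segments of such an order are nested, as in [1], although they need not be indexed by the integers. A single order will serve a whole sequence of problems of increasing difficulty.

**Assumption 4.1.** *The classes $\mathcal C^1\subseteq\mathcal C^2\subseteq\cdots$ are learnable, and $d_1\le d_2\le\cdots$ are integers tending to infinity with $d(\mathcal C^k)\le d_k$.*

For a single learnable class $\mathcal C$, take $\mathcal C^k=\mathcal C$ and $d_k=k\,d(\mathcal C)$, and read the results below with $k=1$.

**Lemma 4.1.** *Under Assumption 4.1, there is a mapping $W$ from tables to hypotheses such that, for every $k$ and every table $B$ feasible for $\mathcal C^k$,*

$$\mathrm{loo}(W,B)\le d_k+|B|/64 .$$

*Proof:* See the Appendix.

### 4.1 The case of noise-free labels

The simplest consistent hypothesis is unaffected by a new example that it already labels correctly. An order can therefore obtain information only from its mistakes. We arrange for these mistakes to be a random sample from the distribution that a boosting algorithm would request. The reweighting follows Clarkson [13] and Freund and Schapire [14]. To handle arbitrarily many labels, we use the majority counter of Boyer and Moore [15].

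The *seed* $\omega$ consists of independent variables, for each $x\in X$: a fair bit $\beta_x$, and $\tau_x,U_{x,0},U_{x,1},\dots$ uniform on $(0,1)$. The $\tau_x$ are almost surely distinct. Put $r=d_1$. For a label $\ell$, let $\bar\ell=1$ if $\ell=0$, and $\bar\ell=0$ otherwise.

**Procedure 4.1.** *The pass over a table $T$.*

Each point of $X$ is *settled* once, and receives a *guess* at that time.

1. (Stage $-1$.) Among the points $(x,y)\in T$ with $y\ne\beta_x$, let $R_{-1}$ consist of the $r$ with the smallest $\tau_x$, and let $\theta$ be the largest of these $r$ values. If there are fewer than $r$ such points, let $R_{-1}$ contain them all and put $\theta=1$. Settle every $x\in X$ with $\tau_x\le\theta$, with guess $\beta_x$. Give every other $x$ the *leader* $\ell_x=0$ and the *count* $c_x=0$.

2. (Stages $j=0,1,\dots$, while unsettled points remain.)

   (a) For each unsettled $x$, put
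   $$a_x=\theta\,2^j4^{c_x},\qquad b_x=\theta\,2^j4^{-c_x}.$$
   If $a_x\ge1/2$ or $U_{x,j}\le a_x$, settle $x$ with guess $\ell_x$. Otherwise, if $U_{x,j}>1-b_x$, settle $x$ with guess $\bar\ell_x$.

   (b) Let $R_j$ be the set of points of $T$ just settled with a wrong guess, and let $f=W(R_j)$.

   (c) For each $x$ still unsettled: if $c_x=0$, set $\ell_x=f(x)$ and $c_x=1$. Otherwise, increase $c_x$ by one if $f(x)=\ell_x$, and decrease it by one if not.

3. Call the points of $R(T)=\bigcup_{j\ge-1}R_j$ *corrections*. Let $h_T$ agree with the corrections, and equal the guess at every other point.

Since $a_x\ge\theta2^j$, Step 2 has at most $J=\lceil\log(1/\theta)\rceil$ stages. The hypothesis $h_T$ agrees with $T$. Deleting a point of $T$ that is not a correction changes nothing in the pass. Hence

$$h_{T'}=h_T\quad\text{whenever } R(T)\subseteq T'\subseteq T. \tag{4.1}$$

**Lemma 4.2.** *For almost every seed, the set $\mathcal H_\omega=\{h_T:T\text{ a table}\}$ carries a simplicity order in which $h_T$ is the simplest hypothesis consistent with $T$.*

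*Proof:* Call each pair $(j,x)$ with $j\ge-1$ a *slot*, and order the slots by $j$ and then by $\tau_x$. Whether $x$ is settled at stage $j$, and with what guess, depends only on the seed and on the corrections made in earlier slots. This is clear for $j\ge0$. At stage $-1$, the point $x$ is settled exactly when fewer than $r$ corrections precede its slot.

Let the *record* $\rho(T)$ assign $y$ to the slot $(j,x)$ if $(x,y)\in R_j$, and a blank to all other slots. Fix a total order on $Y$ and place the blank below every label. Records have finitely many nonblank entries, so comparison at the first differing slot orders them totally. We claim that

$$\rho(T)\le\rho(T')\quad\text{whenever }h_{T'}\text{ agrees with }T. \tag{4.2}$$

Let $(j,x)$ be the first slot at which the records differ. One pass makes a correction there, so both passes settle $x$ at stage $j$, with the same guess. Suppose that $\rho(T)$ has a label $y$ in this slot. Then $y$ differs from the guess and $h_{T'}(x)=y$, so $\rho(T')$ also has $y$ there. This is a contradiction. Thus $\rho(T)$ is blank in this slot, which proves (4.2).

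The record determines $h_T$. Conversely, if $h_T=h_{T'}$, then (4.2) applies in both directions and the records are equal. We may therefore order $\mathcal H_\omega$ by records, and (4.2) completes the proof. $\square$

Define

$$L_k(N):=64\,d_k\big(3+\log^+(N/d_1)\big).$$

**Lemma 4.3.** *Under Assumption 4.1, if $T$ is feasible for $\mathcal C^k$, then $E_\omega|R(T)|\le L_k(|T|)$.*

*Proof:* Write $d=d_k$ and $N=|T|$. At the start of stage $j\ge0$, give each unsettled $z=(x,y)\in T$ the weight

$$w(z)=\begin{cases}b_x,&y=\ell_x,\\ a_x,&y\ne\ell_x,\end{cases}$$

and let $\Psi_j$ be the total weight. Condition on the earlier stages. The events $\{z\in R_j\}$ are then independent, with probabilities $p(z)$, say.

If $a_x<1/2$, then $p(z)$ is $b_x$, $a_x$ or $a_x+b_x$, according as $y$ is $\ell_x$, $\bar\ell_x$ or neither. In this case $w(z)\le p(z)\le2w(z)$. If $a_x\ge1/2$, then $z$ is certain to be settled, and still $p(z)\le2w(z)$. Therefore

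$$E|R_j|\le2\Psi_j. \tag{4.3}$$

We may write $w(z)=\theta2^j4^{-m}$, where $m=c_x$ if $y=\ell_x$ and $m=-c_x$ otherwise. Step 2(c) increases $m$ by one if $f(x)=y$, and decreases it by at most one otherwise. So the weight of a point that stays unsettled is halved if $f$ is correct there, and is multiplied by at most 8 if not. Such a point is not in $R_j$ and has $w(z)\le p(z)$. It follows that

$$\Psi_{j+1}\le\tfrac12\Psi_j+8\sum_zp(z)\,\mathbf 1[W(R_j\setminus\{z\})\text{ errs at }z].$$

Since $R_j\setminus\{z\}$ is independent of the event $\{z\in R_j\}$, the sum has expectation $E\,\mathrm{loo}(W,R_j)$. By Lemma 4.1 and (4.3),

$$E\,\Psi_{j+1}\le\tfrac12\Psi_j+8\big(d+\Psi_j/32\big)=\tfrac34\Psi_j+8d .$$

Now condition only on stage $-1$. We get $E\,\Psi_j\le(3/4)^j\Psi_0+32d$, where $\Psi_0\le\theta N$. By (4.3), the expected number of corrections in Step 2 is at most

$$8\theta N+64\,dJ. \tag{4.4}$$

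Finally, let $K$ be the number of points $(x,y)\in T$ with $y\ne\beta_x$. If $K<r$, Step 2 is empty. Given a value $K\ge r$, the variable $\theta$ is the $r$th smallest of $K$ independent uniform variables. Thus

$$E[\theta\mid K]=\frac r{K+1},\qquad E\Big[\ln\frac1\theta\,\Big|\,K\Big]=\sum_{i=r}^K\frac1i\le1+\ln\frac Nr .$$

Also, $K$ stochastically dominates a binomial $(N,1/2)$ variable, so $E[1/(K+1)]\le2/(N+1)$. Averaging (4.4) and adding $|R_{-1}|\le r$ gives

$$E|R(T)|\le17r+64d\big(2.5+\log^+(N/r)\big).$$

This is at most $L_k(N)$, since $r\le d$. $\square$

**Theorem 4.1.** *Let $X$ and $Y$ be countable, and let Assumption 4.1 hold. There is a random simplicity order with the following property. For every $k$, every $P$ realizable for $\mathcal C^k$ and every $n$, the simplest hypothesis $\hat h$ consistent with $n$ examples satisfies*

$$E\,\mathrm{err}(P,\hat h)\le\frac{64\,d_k}{n+1}\Big(3+\log^+\frac{n+1}{d_1}\Big).$$

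*The expectation is over the sample and the order, which are independent.*

*Proof:* Use the order of Lemma 4.2. By (4.1), every leave-one-out error of the mapping $T\mapsto h_T$ is a correction. Apply Lemma 2.1 for each seed, with $A$ the support of $P$. Then average over the seed and use Lemma 4.3. $\square$

The last step, which bounds errors by counting essential points, is in the spirit of the sampling lemma of Gärtner and Welzl [16]. For $\mathcal T_d$ and $n\ge16d$, Theorems 3.2 and 4.1 agree up to a universal constant.

### 4.2 The general case

Now let $P$ be arbitrary. As in [1], we form a pool of simple hypotheses from one part of the data and choose among them with the other. Since $Y$ may be infinite, we fit subsets of the data rather than all its labelings (compare [17]). We charge each candidate for the number of points used to produce it, as in sample compression bounds [18].

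**Procedure 4.2.** *Learning from $2n$ noisy examples.*

1. For each table $T\subseteq\{z_1,\dots,z_n\}$, find the simplest consistent hypothesis $h_T$.
2. Let $f_{\rm emp}(h_T)$ be its fraction of errors on $z_{n+1},\dots,z_{2n}$.
3. Return $\hat h=h_T$ for a table $T$ that minimizes $f_{\rm emp}(h_T)+\gamma(|T|)$, where $\gamma(s)=\sqrt{(s+1)\ln(2n)/n}$.

The classes $\mathcal C^k$ enter this procedure only through the order.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, and with the same random order, for every $P$, $k$ and $n\ge2$,*

$$E\,\mathrm{err}(P,\hat h)\le\mathrm{opt}(P,\mathcal C^k)+\frac{L_k(n+1)}{n+1}+2\gamma(L_k(n))+\frac1{n^2}.$$

*In particular, the excess over $\mathrm{opt}(P,\mathcal C^k)$ is $O(\sqrt{d_k/n}\,\log n)$ for all $k$ simultaneously.*

*Proof:* Condition on the seed and the first $n$ examples. There are at most $n^s$ candidate tables of size $s$. By Hoeffding's inequality, $|f_{\rm emp}(h_T)-\mathrm{err}(P,h_T)|\le\gamma(|T|)$ for all candidates, except with probability at most

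$$\sum_{s\ge0}2n^s(2n)^{-2(s+1)}\le n^{-2}.$$

Outside this event, $\mathrm{err}(P,\hat h)\le\mathrm{err}(P,h_T)+2\gamma(|T|)$ for every candidate $T$.

Fix $c\in\mathcal C^k$. Let $T_n$ be the set of points among the first $n$ on which $c$ is correct, and take $T=R(T_n)$. Then $h_T=h_{T_n}$ by (4.1). Lemma 2.1, with $A$ the graph of $c$, and Lemma 4.3 give

$$E\,\mathrm{err}(P,h_T)\le\mathrm{err}(P,c)+\frac{L_k(n+1)}{n+1}.$$

By concavity and Lemma 4.3, $E\,\gamma(|T|)\le\gamma(L_k(n))$. Take the infimum over $c$. $\square$

## 5 Concluding Remarks

For distribution-free classification on countable sets, a class is learnable exactly when it is learnable by choosing the simplest consistent hypothesis under some random order. The worst-case cost of insisting on this principle is one logarithm.

Some limits should be kept in mind. Our order is built from learners for the problem and their sample sizes, so the result is one of existence, and we make no claim about computation. The guarantee holds on average over the order; by Theorem 3.1, it cannot in general hold for any one order and all distributions. Finally, our lower bounds use partial concepts or infinitely many labels. We do not know whether some order removes the logarithm for every class of total 0/1-valued functions of finite VC dimension. That question is related to the order compression schemes of [19].

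## Appendix

### A.1 Proof of Theorem 3.1

An *ordered* marked set is a marked set with a linear order, and a *copy* of it must preserve both the order and the marks. Each pair has four possible marks, so such a set is the same as an ordered set carrying two graphs. The Ramsey theorem of Nešetřil and Rödl [20] and of Abramson and Harrington [21] therefore gives the following.

> For finite ordered marked sets $A,B$ and any finite number of colors, there is a finite ordered marked set $C$ such that, however the copies of $A$ in $C$ are colored, some copy of $B$ in $C$ has all its copies of $A$ in one color.

**The hard distribution.** Let $M=3(n+1)^2$. Let $D$ consist of the points $(t,\sigma,y)$ with $t\in\{1,\dots,M\}$, $\sigma\in\{-1,1\}$ and $y\in\{0,1\}$. The label of this point is $y$. Order the points by $\sigma t$, breaking ties by $y$. In each pair, let the point with the smaller $t$ certify the label of the other. If the values of $t$ are equal, choose either point to do so. With these labels $D$ is feasible. We will take $P$ uniform on a suitable copy of $D$.

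**Making the rule homogeneous.** Let $g$ be the given rule. Choose a finite ordered marked set $B$ containing copies of $D$ and of every ordered marked set with at most $3n+1$ points. Apply the Ramsey theorem successively to all $A$ with $n+1$ points. Place the resulting set $C$ inside $X$, keeping its order as auxiliary information.

Color each $(n+1)$-subset of $C$ as follows. For each position of a point $x$ in it, and each feasible 0/1-labeling $S$ of the other $n$ points, note whether $g(S)(x)$ is 0, 1 or neither. The number of colors is bounded in terms of $n$. We obtain a copy of $B$ within which this value depends only on the order and marks of the $n+1$ points, the position of $x$, and the labels in $S$. We work inside this copy from now on.

**One point in four is mislabeled.** With probability at least $5/6$, the sample and the test point have $n+1$ distinct values of $t$. Fix such a sample $S$ and the test point's value $t$. The pair $(\sigma,y)$ is still uniform. It suffices to show that $g(S)$ errs on at least one of the four points $(t,\sigma,y)$, for then the expected error is at least $5/24>1/5$.

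Split $S$ into the outer points $O$, whose first coordinate exceeds $t$, and the inner points $I$. Call the interval between the points of $O$ with $\sigma=-1$ and those with $\sigma=1$ the *gap*; it may be unbounded. If $I$ is empty, then $(t,1,0)$ and $(t,1,1)$ stand in the same relation to $S$, so by homogeneity one of them is mislabeled.

Suppose that $I$ is nonempty and that all four points are labeled correctly. Homogeneity then gives the following.

> $(\ast)$ Let $O'\cup I'$ be any labeled copy of $O\cup I$. Let $x$ lie in the gap of $O'$, entirely to the left or entirely to the right of $I'$. If $x$ certifies the labels of $O'$, and every point of $I'$ certifies $y$ for $x$, then $g(O'\cup I')(x)=y$.

Form an ordered marked set as follows. Take a copy $O'$ of $O$ and three labeled copies $I_1<I_2<I_3$ of $I$ in its gap, each related to $O'$ as $I$ is to $O$. Let every point of $I_1$ certify the labels of $I_2$, every point of $I_2$ those of $I_3$, and every point of $I_3$ those of $I_1$. Add a point $x^*$ in the gap, to the left of $I_1$, that certifies the labels of $O'$. Let every point of $I_1$ certify 0 for $x^*$, and every point of $I_2$ certify 1 for it. Mark the remaining pairs arbitrarily. This set has at most $3n+1$ points, so it occurs in $B$.

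Put $h_i=g(O'\cup I_i)$. By $(\ast)$, $h_1$ makes no errors on $I_2$, $h_2$ makes none on $I_3$, and $h_3$ makes none on $I_1$. Lemma 3.1 gives $h_1=h_2=h_3$. But $(\ast)$ also gives $h_1(x^*)=0$ and $h_2(x^*)=1$, a contradiction. $\square$

### A.2 Proof of Theorem 3.2

We use random marks, as in Erdős's construction of tournaments without small dominating sets [22]. The idea is that an accurate hypothesis must depend on about $\log n$ of the sample points, and that a ranked rule pays for each such dependence with errors.

**A pseudorandom marked set.** Fix $M=4(n+1)^2$. Mark the pairs of a $Q$-point set $X_0$ independently and uniformly. All limits below are as $Q\to\infty$ with $M$ fixed.

Call two points of $X_0\times\{0,1\}$ *compatible* if they form a feasible table of size two. For a table $B\subseteq X_0\times\{0,1\}$, let $N(B)$ be the set of labeled points compatible with every point of $B$. With probability tending to one, the following hold.

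**(a)** Uniformly over $|B|\le M$, we have $|N(B)|=(2^{1-|B|}+o(1))Q$. Moreover, $(4^{-|B|}+o(1))Q$ points $x$ have both $(x,0)$ and $(x,1)$ in $N(B)$.

**(b)** For every $F\subseteq X_0\times\{0,1\}$, all but at most $18Q^{3/4}$ labeled points $z$ satisfy

$$\Big|\,|F\cap N(\{z\})|-|F|/2\,\Big|\le Q^{3/4}.$$

We call such $z$ *typical* for $F$.

For (a), fix $x$ not occurring in $B$. A point of $B$ is compatible with $(x,y)$ with probability $1/2$, and with both labels of $x$ with probability $1/4$. These events involve different marks for different $x$ and for different points of $B$. Apply Hoeffding's inequality and a union bound over the polynomially many $B$.

For (b), the number of compatible pairs in $F\times F'$ is a sum of $\binom Q2$ independent terms in $[0,8]$, with mean $|F||F'|/2+O(Q)$. It deviates from its mean by more than $8Q^{3/2}$ with probability at most $2e^{-4Q}$. There are $2^{4Q}$ choices of $(F,F')$. So, with probability tending to one, every such count is within $9Q^{3/2}$ of $|F||F'|/2$. Take $F'$ to be the set of points violating (b) in one direction, and then in the other.

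Fix marks satisfying (a) and (b), and regard $X_0$ as a subset of $X$. Let $(v_1,\dots,v_M)$ be uniform among the ordered feasible tables of size $M$ in $X_0\times\{0,1\}$. This sequence is exchangeable. By (a), all feasible tables of a given size have the same number of extensions to size $M$, up to a factor $1+o(1)$. Consequently:

**(c)** Given any $s<M$ of the $v_i$, forming a table $S$, any other one is uniform on $N(S)$, up to a factor $1+o(1)$.

**Lemma A.1.** *For $Q$ sufficiently large, the following holds for all $2\le s<M$. Let $G$ map feasible tables of size $s$ to hypotheses. Suppose that $G(S)=G(S')$ whenever $S'$ is obtained from $S$ by replacing $z$ with $z'$, $G(S)$ is correct at $z'$, and $G(S')$ is correct at $z$. Then*

$$\varepsilon:=\Pr[G(\{v_1,\dots,v_s\})\text{ errs at }v_{s+1}]\ge\frac{\log s}{4s}.$$

*Proof:* Put $S=\{v_1,\dots,v_s\}$, and let $S_i$ be $S$ with $v_i$ replaced by $v_{s+1}$. Let

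$$B=\{v_i\in S:G(S_i)\ne G(S)\}.$$

If $v_i\in B$, then $G(S)$ errs at $v_{s+1}$ or $G(S_i)$ errs at $v_i$. By exchangeability, $E|B|\le2s\varepsilon$.

Write $F(h,D)$ for the set of points of $N(D)$ at which $h$ errs. Consider the event that $v_i$ is typical for $F(G(S_i),D)$, for every $i\le s$ and every $D\subseteq S\setminus\{v_i\}$. Given $S_i$, this involves at most $2^s$ fixed sets. By (a), (b) and (c), the event has probability $1-o(1)$, uniformly in $G$.

On this event, start from $D=B$ and add the points of $S\setminus B$ one at a time. Each added point $v_i$ has $G(S_i)=G(S)$, and

$$F(h,D\cup\{v_i\})=F(h,D)\cap N(\{v_i\}).$$

So each addition halves $|F(G(S),D)|$, up to an error $Q^{3/4}$. At the start, $|F(G(S),B)|\ge(4^{-|B|}-o(1))Q$ by (a), since no hypothesis is correct at both $(x,0)$ and $(x,1)$. Hence

$$\frac{|F(G(S),S)|}{|N(S)|}\ge\frac{2^{-(s-|B|)}\,4^{-|B|}}{2^{1-s}}-o(1)=2^{-1-|B|}-o(1).$$

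Taking expectations, and using (c) and Jensen's inequality,

$$\varepsilon\ge2^{-1-2s\varepsilon}-o(1).$$

If $\varepsilon<(\log s)/(4s)$, the right side is at least $1/(2\sqrt s)-o(1)$. Since $2\sqrt s>\log s$, this is a contradiction for large $Q$. $\square$

**Completing the proof.** In each of the $d$ copies of $X$, draw an independent sequence $(v_1,\dots,v_M)$ as above. Let $P$ be uniform on the resulting $dM$ points. It is realizable for $\mathcal T_d$. A draw from $P$ amounts to choosing a copy and an index uniformly.

Put $\mu=n/d\ge16$. The $n$ sample points and the test point are all distinct, except with probability at most $1/8$. The number $s$ of sample points in the test point's copy is binomial with mean $\mu$. By Chebyshev's inequality, $\mu/2\le s\le3\mu/2$, except with probability at most $1/4$.

Condition on choices of copies and indices for which both events hold. Condition also on the rule and on the sequences in the other copies. The output is then a function $G$ of the $s$ sample points in the test point's copy. Lemma 3.1, with $q=2$, shows that $G$ satisfies the assumption of Lemma A.1. The conditional probability of error is thus at least

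$$\frac{\log s}{4s}\ge\frac{\log(\mu/2)}{6\mu}\ge\frac{\log\mu}{8\mu}.$$

The error averaged over $P$ and the rule is therefore at least $(\log\mu)/(16\mu)$. For some fixed $P$, the error averaged over the rule is at least this large. $\square$

### A.3 Proof of Lemma 4.1

For each $k$, let $A_k$ map $d_k$ examples to a hypothesis, with expected error at most $1/400$ on every distribution realizable for $\mathcal C^k$.

For a table $T$ with $|T|<d_1$, put $W(T)\equiv0$. Otherwise, let $\kappa$ be the largest index with $d_\kappa\le|T|$. Run $A_\kappa$ on $d_\kappa$ points drawn uniformly from $T$ with replacement. Let $W(T)(x)$ be the most probable prediction at $x$, with ties broken in a fixed way.

Let $B$ be feasible for $\mathcal C^k$, with $|B|=b$. The claim is trivial if $b\le d_k$. Otherwise, the index $\kappa$ used for tables of size $b-1$ satisfies $\kappa\ge k$ and $d_\kappa\le b-1$. The uniform distribution on $B$ is then realizable for $\mathcal C^\kappa$.

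A sample of length $d_\kappa$ from this distribution avoids a given $z\in B$ with probability at least $(1-1/b)^{b-1}\ge1/e$. Given that it does, it is a uniform sample from $B\setminus\{z\}$. If $W(B\setminus\{z\})$ errs at $z$, then $A_\kappa$ errs at $z$ with conditional probability at least $1/2$. Therefore

$$\frac1{400}\ge\frac{\mathrm{loo}(W,B)}{2eb},$$

which gives $\mathrm{loo}(W,B)\le b/64$. $\square$
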